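\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\res}{\mathcal{R}}
\newcommand{\EG}{\mathcal{E}_G}
\newcommand{\en}{\mathcal{H}}
\newcommand{\adm}{\mathcal{G}}

\begin{document}

\title{Spurious peakons and sharp error estimates for PINNs\\ approximating the Camassa--Holm equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine what the physics informed neural network (PINN) loss for the Camassa--Holm equation on an interval controls when nothing is assumed about the network. Although the underlying solution is smooth, the loss can tend to zero along networks that converge to a different function. We identify all such limits: they form a two-parameter family of solutions in which peaks are emitted from the boundary. Up to the residuals, the generalization error is equivalent to one computable number, the excess energy. The worst error among networks with residuals at most $\eps$ and initial slope mismatch at most $M$ is of exact order $\min\{1,\eps M^{3/2}\}$.
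\end{abstract}

\section{Introduction}
Physics informed neural networks (PINNs) approximate the solution of a PDE by minimizing the residuals of the equation and of its initial and boundary conditions \cite{Lag,RPK}. Their error analysis commonly follows the plan of \cite{MM}, in which stability of the PDE converts small residuals into a small error. Bai, Koley, Mishra and Molinaro \cite{BKMM} carried out this plan for several dispersive equations. For the Camassa--Holm equation \cite{CH} on $(0,1)$, they designed a loss that measures the initial mismatch in the energy space $H^1$ and the boundary mismatch in $L^2$. Their Theorem 4.2 bounds the generalization error in terms of the interior and initial residuals and the square root of the boundary residual. The constants contain first and second derivatives of the trained network, partly through an exponential. Bounds on the network are also assumed in the recent analysis of generalized KdV equations in \cite{FMV}.

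The loss itself does not penalize the size of these derivatives. This suggests a question: \emph{if the loss of \cite{BKMM} tends to zero, and nothing else is known, what do the networks converge to?}

They need not converge to the solution. A network $v$ can have slope $M$ in a very thin layer at $x=0$ at almost no cost in $H^1$. This slope decays over a time $1/M$. Meanwhile, a boundary value $g>0$ feeds in energy at the rate $g\,v_x(0,t)^2$. A boundary value of size $1/M$ and duration $1/M$ has $L^2$ norm $M^{-3/2}$, yet it injects an energy of order one, which then leaves the boundary as a peak. We prove that this mechanism works for every smooth solution and that it is the only way in which the loss can fail. More precisely,
\begin{itemize}
\item Up to the residuals, the generalization error is bounded above and below by the excess energy of the network at time $T/2$. One extra term in the loss therefore yields an error bound that is linear in the residuals, with constants independent of the network (Theorem \ref{thm:main}).
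\item The limits of networks with vanishing loss are exactly the solutions without wave breaking that start from the given data together with point masses of energy $a,b\ge0$ at the two ends. All small pairs $(a,b)$ occur (Theorem \ref{thm:limits}).
\item The worst error among networks with residuals at most $\eps$ and initial slope mismatch at most $M$ is comparable to $\min\{1,\eps M^{3/2}\}$ (Theorem \ref{thm:sharp}).
\end{itemize}

Other limitations of residual losses are known. For elliptic problems, an $L^2$ boundary penalty weakens the norm in which the error is controlled \cite{MZ}. The $L^2$ residual is too weak for certain high-dimensional Hamilton--Jacobi--Bellman equations \cite{WLHW}. Overfitting, and a linear example in which a minimizing sequence misses the solution, are discussed in \cite{DBB}. M.-S. Lee \cite{MSL} shows for several other PDEs that integral constraints can make stability constants uniform in a parameter. In our problem the parameters are fixed and there is no stability estimate at all until the constraint is added. We do not know of earlier work that describes the set of spurious limits, or the sharp error, for this problem.

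Our proofs use several ideas from the theory of the Camassa--Holm equation. Differential inequalities for the extreme slopes go back to Constantin and Escher \cite{CE}, and the defect argument for $u_x^2$ is in the spirit of Xin and Zhang \cite{XZ}. Solutions issued from concentrated energy belong to the theory of conservative solutions \cite{BC,HR}. We describe them in the square root variables of Lenells \cite{Len} and J.~M. Lee \cite{JML}. Small data with steep slopes were used for ill-posedness by Byers \cite{By}. The problem with inflow through the boundary was studied, for bounded momentum, by Perrollaz \cite{Per} and Noisette \cite{Noi}.

The paper is organized as follows. Section \ref{sec:2} introduces the PDE and the loss, and section \ref{sec:3} contains the error estimate. Limits of networks with vanishing loss are studied in section \ref{sec:4}. The networks that attain these limits are constructed in section \ref{sec:5}.

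\section{PINNs for the Camassa--Holm equation}\label{sec:2}
\subsection{The underlying PDE}
Let $\kappa\in\R$ and $\Omega_T=[0,1]\times[0,T]$. We consider
\begin{equation}\label{eq:CH}
\begin{aligned}
&\res[u]:=u_t-u_{txx}+3uu_x+2\kappa u_x-2u_xu_{xx}-uu_{xxx}=0 \quad\text{in }\Omega_T,\\
&u(x,0)=u_0(x),\qquad u(j,t)=0,\qquad u_{xx}(j,t)=h_j(t),\qquad j=0,1,
\end{aligned}
\end{equation}
and fix a solution $u\in C^3(\Omega_T)$. The problem in \cite{BKMM} is the case $h_0=h_1=0$. We allow general $h_j$ because, for $\kappa\neq0$, the homogeneous conditions also force $u_x(j,t)=0$.

Throughout, $\|\cdot\|$ and $\|\cdot\|_\infty$ are the norms of $L^2(0,1)$ and $L^\infty(0,1)$. Constants $C,c>0$ depend only on $u$, $\kappa$ and $T$, and $C_t$ may also depend on $t$.

\subsection{Residuals and loss function}
For $v\in C^3(\Omega_T)$, for instance a $\tanh$ network, we set
\begin{gather*}
\eps_{int}^2=\int_0^T\|\res[v]\|^2\,dt,\qquad \eps_{tb}=\|v(\cdot,0)-u_0\|_{H^1},\\
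\eps_{sb}^2=\sum_{j=0,1}\int_0^T\Big(v(j,t)^2+\big(v_{xx}(j,t)-h_j(t)\big)^2\Big)dt .
\end{gather*}
The loss and the generalization error are given by
\begin{equation}\label{eq:loss}
\eps(v)^2=\eps_{int}^2+\eps_{tb}^2+\eps_{sb}^2,\qquad \EG(v)=\|v-u\|_{L^2(\Omega_T)} .
\end{equation}
This is the loss of \cite[Section 4.2]{BKMM} with exact integrals; see Remark \ref{rem:quad} for quadrature. Fixed positive weights on the three terms only change constants.

We split off the boundary values $g_j(t)=v(j,t)$ by writing
\[
\ell=\frac{g_0\sinh(1-x)+g_1\sinh x}{\sinh 1},\qquad w=v-\ell,\qquad p=w_x,\qquad e=w-u .
\]
Thus $\ell_{xx}=\ell$, and $w$ and $e$ vanish at $x=0,1$. We use the following functions of time,
\[
g=|g_0|+|g_1|,\quad r=\|\res[v]\|,\quad S=\|p\|_\infty,\quad \en=\|w\|_{H^1}^2,\quad E=\|e\|_{H^1}^2,\quad Z=\|e\|_\infty .
\]
With $\en_0=\|u_0\|_{H^1}^2$, the \emph{excess energy} and the \emph{initial slope mismatch} are
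\begin{equation}\label{eq:Delta}
\Delta(v)=\big(\en(T/2)-\en_0\big)_+,\qquad M(v)=\max\Big\{1,\ \max_x\big(v_x(x,0)-u_0'(x)\big)\Big\}.
\end{equation}
Both can be computed from the network and the data.

\subsection{An equation for the slope}
The Green functions of $1-\partial_x^2$ with Neumann and Dirichlet conditions are
\[
G_N(x,x')=\frac{\cosh(x\wedge x')\cosh(1-x\vee x')}{\sinh1},\qquad G_D(x,x')=\frac{\sinh(x\wedge x')\sinh(1-x\vee x')}{\sinh1}.
\]
We use the same symbols for the corresponding operators, and define
\[
Q[w]=w^2+\tfrac12w_x^2+2\kappa w,\qquad P[w]=G_NQ[w],\qquad F[w]=w^2+2\kappa w-P[w].
\]
Clearly $|F[w]|\le C(1+\|w\|_{H^1}^2)$. Since $G_N\ge1/\sinh1$, $\int G_N\,dx'=1$ and $\|w\|_\infty\le\frac12\|p\|$, we also have the one-sided bound
\begin{equation}\label{eq:F}
F[w]\le\Big(\frac14-\frac1{2\sinh1}\Big)\|p\|^2+2|\kappa|\,\|p\|\le C .
\end{equation}

\begin{lemma}\label{lem:eqs}
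There are functions $f,k$ with $|f|+|k|\le C\big(r+g(1+S)\big)$ such that
\begin{align}
w_t+vw_x+P[w]_x&=f,\label{eq:w}\\
p_t+vp_x&=-\tfrac12p^2+F[w]+k,\label{eq:p}\\
(p^2)_t+(vp^2)_x&=2p\,(F[w]+k)+\ell_xp^2.\label{eq:p2}
\end{align}
\end{lemma}
\begin{proof}
Using $\ell_{xx}=\ell$, one checks that
\[
\res[v]=(1-\partial_x^2)(w_t+vp)+Q[w]_x+\ell p+2\ell_x(w+\kappa).
\]
Define $f$ by \eqref{eq:w}. Then $f-f_{xx}=\res[v]-\ell p-2\ell_x(w+\kappa)$ and $f(j,t)=g_j\,p(j,t)$, so that $|f|+|f_x|\le C(r+g(1+S))$. Differentiating \eqref{eq:w} and using $P_{xx}=P-Q$ gives \eqref{eq:p} with $k=f_x-\ell_xp$. Multiplying \eqref{eq:p} by $2p$ gives \eqref{eq:p2}.
\end{proof}

\section{Estimate on the generalization error}\label{sec:3}
\begin{theorem}\label{thm:main}
Let $v\in C^3(\Omega_T)$ satisfy $\eps=\eps(v)\le1$, and let $\Delta$ and $M$ be given by \eqref{eq:Delta}. Then
\begin{equation}\label{eq:two}
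c\,\Delta-C\eps\ \le\ \EG(v)\ \le\ \|v-u\|_{L^2(0,T;L^\infty)}\ \le\ C(\eps+\Delta),
\end{equation}
and
\begin{equation}\label{eq:DM}
\Delta\le C\min\big\{1,\ \eps_{tb}+\eps_{int}+M^{3/2}\eps_{sb}\big\}.
\end{equation}
The constants do not depend on $v$.
\end{theorem}
In particular, the augmented loss $\eps^2+\Delta^2$, which vanishes at $u$, controls $\EG^2$. The proof needs two lemmas.

\subsection{A universal bound on the slope}
\begin{lemma}\label{lem:slope}
If $\eps\le1$, then
\[
S(t)\le \frac{C}{t+1/M}+\frac{C}{T-t}\qquad\text{for }0\le t<T.
\]
\end{lemma}
\begin{proof}
Let $A=\max_xp$ and $N=-\min_xp$, so that $S=\max\{A,N\}$. These functions are Lipschitz. Where $A$ is differentiable, $A'=p_t(x,t)$ at any maximizer $x$, and similarly for $N$. At an interior extremum $p_x=0$, while at $x=j$ we have $|vp_x|=|g_j|\,|v_{xx}(j,t)-g_j|$. Hence \eqref{eq:F}, \eqref{eq:p} and Young's inequality give
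\[
A'\le-\tfrac12A^2+\tfrac1{32}S^2+K',\qquad N'\ge\tfrac12N^2-\tfrac1{32}S^2-K',
\]
where
\[
K(t)=C\int_0^t\big(1+r+g^2+v_{xx}(0,s)^2+v_{xx}(1,s)^2\big)\,ds\le K_0
\]
for a constant $K_0\ge1$ independent of $v$.

Put $\tilde A=A-K$, $\tilde N=N+K$ and $\Sigma=\max\{\tilde A,\tilde N\}$, so that $S\le\Sigma+K_0$. On the set $\{\Sigma>10K_0\}$ we have $S\le1.1\,\Sigma$, and $\tilde N\ge\Sigma/2$ implies $N\ge0.4\,\Sigma$. Therefore, almost everywhere on this set,
\[
\tilde A'\le-\Sigma^2/32\quad\text{if }\tilde A\ge\Sigma/2,\qquad\qquad \tilde N'\ge\Sigma^2/32\quad\text{if }\tilde N\ge\Sigma/2 .
\]
In particular, $\tilde N-\tilde A$ is increasing near any time of this set at which it vanishes. So the condition $\Sigma=\tilde N>10K_0$ propagates forward in time, and the condition $\Sigma=\tilde A>10K_0$ propagates backward.

If the first condition holds at time $t$, then $\tilde N'\ge\tilde N^2/32$ on $[t,T]$. Since $\tilde N$ is finite there, $\tilde N(t)\le32/(T-t)$. If the second holds, then $\tilde A'\le-\tilde A^2/32$ on $[0,t]$, so $1/\tilde A(t)\ge1/A(0)+t/32$. As $A(0)\le M+C\le CM$, the lemma follows.
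\end{proof}

\subsection{Relative energy on a moving interval}
Let $0\le\alpha(t)<\beta(t)\le1$ be $C^1$ curves with $\beta-\alpha\ge1/2$. Let $\lambda$ solve $\lambda_{xx}=\lambda$ with $\lambda=v-u$ at $x=\alpha,\beta$, and put
\[
z=v-u-\lambda,\qquad E_{\alpha,\beta}=\int_\alpha^\beta(z^2+z_x^2)\,dx,\qquad \gamma=|(v-u)(\alpha)|+|(v-u)(\beta)| .
\]
\begin{lemma}\label{lem:energy}
We have
\[
\Big|E_{\alpha,\beta}'-\big(v(\alpha)-\alpha'\big)z_x(\alpha)^2+\big(v(\beta)-\beta'\big)z_x(\beta)^2\Big|\le C(1+\gamma)E_{\alpha,\beta}+C(r+\gamma)E_{\alpha,\beta}^{1/2}.
\]
Moreover,
\begin{equation}\label{eq:H}
\big|\en'-g_0\,p(0,t)^2+g_1\,p(1,t)^2\big|\le C(r+g)(1+\en).
\end{equation}
\end{lemma}
\begin{proof}
Let $\mu=z-z_{xx}$, $\bar n=u-u_{xx}+\kappa$ and $q=u+\lambda$. Subtracting the equation for $u$ gives
\[
\res[v]=\mu_t+(z+q)\mu_x+2(z+q)_x\mu+(z+\lambda)\bar n_x+2(z+\lambda)_x\bar n .
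\]
We multiply by $z$, which vanishes at $\alpha$ and $\beta$, and integrate. The terms $(z^2\mu)_x$ and $(z^2\bar n)_x$ drop out. Integration by parts gives
\begin{gather*}
2\int_\alpha^\beta z\mu_t\,dx=E_{\alpha,\beta}'-\beta'z_x(\beta)^2+\alpha'z_x(\alpha)^2,\\
2\int_\alpha^\beta z(q\mu_x+2q_x\mu)\,dx=\big[qz_x^2\big]_\alpha^\beta+\int_\alpha^\beta\big(3q_xz^2+2q_{xx}zz_x+q_xz_x^2\big)dx .
\end{gather*}
Since $q=v$ at the end points and $\|\lambda\|_{C^2}\le C\gamma$, the first claim follows. For \eqref{eq:H}, repeat the computation with $u$ replaced by $0$ and $(\alpha,\beta)=(0,1)$. Then $z=w$ and $q=\ell$.
\end{proof}
Taking $v=u$ in \eqref{eq:H} shows that $\|u(t)\|_{H^1}^2=\en_0$ for all $t$.

\subsection{Proof of Theorem \ref{thm:main}}
\emph{Step 1: proof of \eqref{eq:DM}.} Lemma \ref{lem:slope} gives $\en(T/2)\le2S(T/2)^2\le C$. It also gives
\[
\int_0^{T/2}gS^2\,dt\le C\eps_{sb}\Big(\int_0^\infty(t+1/M)^{-4}dt\Big)^{1/2}\le CM^{3/2}\eps_{sb}.
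\]
As $\en(0)\le\en_0+C\eps_{tb}$, Gronwall's inequality applied to \eqref{eq:H} yields
\[
1+\en(T/2)\le \exp\big(C(\eps_{int}+\eps_{sb})\big)\,\big(1+\en_0+C\eps_{tb}+CM^{3/2}\eps_{sb}\big).
\]
This proves \eqref{eq:DM}.

\emph{Step 2: comparison with time $T/2$.} Let $\rho=r+g$, $d(t)=\min\{t,T-t\}$ and
\[
B(t)=\Big|\int_t^{T/2}\frac{\rho}{d^2}\,ds\Big|,\qquad \zeta(t)=\Big|\int_t^{T/2}\frac{\rho}{d}\,ds\Big| .
\]
Then $B(t)+\zeta(t)\le C_t\eps$. Fubini's theorem gives $|\int_t^{T/2}B\,ds|\le\zeta(t)$, and Hardy's inequality gives
\begin{equation}\label{eq:hardy}
\|\zeta\|_{L^2(0,T)}\le2\|\rho\|_{L^2(0,T)}\le C\eps .
\end{equation}
By Lemma \ref{lem:slope}, $S\le C/d$. Hence \eqref{eq:H} implies
\begin{equation}\label{eq:HB}
|\en(t)-\en(T/2)|\le CB(t).
\end{equation}
Since $E=\en-\en_0-2\int_0^1e(u-u_{xx})\,dx$, it follows that
\begin{equation}\label{eq:E}
E\le\Delta+C(B+Z),\qquad\text{and}\qquad E\ge\Delta-C(B+\|e\|)\quad\text{if }\Delta>0 .
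\end{equation}
By \eqref{eq:w}, the error satisfies
\begin{equation}\label{eq:e}
e_t+ve_x+(e+\ell)u_x+\partial_xG_N\Big((2u+2\kappa-u_{xx})e+(u_xe)_x+e^2+\tfrac12e_x^2\Big)=f .
\end{equation}
The operator $\partial_xG_N$ maps $L^1$ to $L^\infty$, and $\partial_xG_N\phi_x=G_D\phi-\phi$ whenever $\phi$ vanishes at both ends. So the nonlocal term is bounded by $C(Z+E)$. At a nonzero maximum of $|e|$ we have $e_x=0$. Using \eqref{eq:E}, we obtain
\[
|Z'|\le C(Z+\Delta+B+\rho/d)\quad\text{almost everywhere}.
\]
Put $Y=Z(T/2)+\Delta$, and note that $Y\le C$. Gronwall's inequality, used in both directions of time, gives
\begin{equation}\label{eq:ZY}
Z(t)\le C\big(Y+\zeta(t)\big),\qquad Y\le C\big(Z(t)+\Delta+\zeta(t)\big),\qquad 0<t<T .
\end{equation}

\emph{Step 3: the error away from the ends.} Define $\alpha$ by
\[
\alpha'=\|u_x\|_{L^\infty(\Omega_T)}\,\alpha+Z+g,\qquad\alpha(0)=0,
\]
and let $\beta=1-\alpha$. By \eqref{eq:hardy} and \eqref{eq:ZY}, $\|Z+g\|_{L^2(0,t)}\le C(\sqrt t\,Y+\eps)$. Consequently,
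\begin{equation}\label{eq:alpha}
\alpha(t)\le C(tY+\sqrt t\,\eps)\le C\sqrt t .
\end{equation}
We can thus fix $t_0\le T/2$, independent of $v$, with $\alpha\le1/6$ on $[0,t_0]$.

By construction $v(\alpha)\le\alpha'$ and $v(\beta)\ge\beta'$, so both boundary terms in Lemma \ref{lem:energy} can only decrease $E_{\alpha,\beta}$. Since $\gamma\le2(Z+g)$ and $E_{\alpha,\beta}(0)\le C\eps^2$, Gronwall's inequality yields $E_{\alpha,\beta}(t)\le C(tY^2+\eps^2)$. On $[0,\alpha]\cup[\beta,1]$ we have $e^2\le\alpha E$. On $[\alpha,\beta]$, the function $e-z$ solves $\phi_{xx}=\phi$ with end values $e(\alpha)$ and $e(\beta)$. Therefore
\begin{equation}\label{eq:int}
Z^2+\int_\alpha^{\beta}e_x^2\,dx\le C\big(tY^2+\eps^2+\alpha E\big),\qquad 0<t\le t_0 .
\end{equation}

\emph{Step 4: the upper bound.} Fix $t\le t_0$. By \eqref{eq:alpha}, \eqref{eq:E} and \eqref{eq:ZY},
\[
\alpha(t)\le Ct(Y+C_t\eps),\qquad E(t)\le C(Y+C_t\eps).
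\]
Hence \eqref{eq:int} gives $Z(t)\le C\sqrt t\,Y+C_t\eps$, and the second inequality in \eqref{eq:ZY} becomes
\[
Y\le C\sqrt t\,Y+C\Delta+C_t\eps .
\]
Choosing $t$ so small that $C\sqrt t\le1/2$, we find $Y\le C(\Delta+\eps)$. The upper bound in \eqref{eq:two} now follows from $\|v-u\|_\infty\le Z+g$, \eqref{eq:hardy} and \eqref{eq:ZY}.

\emph{Step 5: the lower bound.} We may assume $\Delta>0$. Since $Y\le C$ and $Y\le C(\Delta+\eps)$, we have $tY^2+\eps^2\le C(t\Delta+\eps)$. Moreover $\|e_x\|^2\ge E/2$, and $\cos2\pi x\ge1/2$ outside $[\alpha,\beta]$. For $t\le t_1\le t_0$, \eqref{eq:alpha} and \eqref{eq:int} thus give
\[
\int_0^1e_x^2\cos2\pi x\,dx\ge\frac12\|e_x\|^2-\frac32\int_\alpha^\beta e_x^2\,dx\ge\Big(\frac14-C\sqrt{t_1}\Big)E-C(t_1\Delta+\eps).
\]
Fix $t_1$ small. By \eqref{eq:E}, the right side is at least $\Delta/16-C(\eps+\|e\|)$ on $J=[t_1/2,t_1]$.

On $J$ we have $S\le C$. Test \eqref{eq:e} with $\sin2\pi x$, integrate by parts, and use $G_N\cos2\pi x=(1+4\pi^2)^{-1}\cos2\pi x$. This gives
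\[
\frac d{dt}\int_0^1e\sin2\pi x\,dx=\frac{\pi}{1+4\pi^2}\int_0^1e_x^2\cos2\pi x\,dx+O(\|e\|+\rho)\ge c\Delta-C(\eps+\|e\|+\rho).
\]
Integrating against a fixed nonnegative bump function supported in $J$, we obtain
\[
\Delta\le C\big(\eps+\|e\|_{L^2(\Omega_T)}\big)\le C(\eps+\EG).\tag*{$\square$}
\]

\section{Limits of PINNs with vanishing loss}\label{sec:4}
\subsection{The limiting solutions}
\begin{definition}
Let $\adm$ be the set of locally Lipschitz functions $U$ on $[0,1]\times(0,T)$ that satisfy
\begin{equation}\label{eq:U}
U_t+UU_x+P[U]_x=0\quad\text{a.e.},\qquad U(0,t)=U(1,t)=0,
\end{equation}
together with $\sup_t\|U(t)\|_{H^1}<\infty$, and $U(t)\to u_0$ in $H^1_{loc}(0,1)$ as $t\to0$.
\end{definition}
Such a function solves the Camassa--Holm equation in the sense of distributions, and $U(t)\to u_0$ uniformly. By Lemma \ref{lem:eqs}, $u\in\adm$.

\begin{theorem}\label{thm:limits}
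\begin{enumerate}
\item[(i)] For every $U\in\adm$ there are $a,b\ge0$ such that, weakly as measures on $[0,1]$,
\[
U_x(\cdot,t)^2\,dx\rightharpoonup(u_0')^2\,dx+a\,\delta_{x=0}+b\,\delta_{x=1}\qquad\text{as }t\to0 .
\]
The pair $(a,b)$ determines $U$, and $(0,0)$ corresponds to $u$.
\item[(ii)] Every sequence $v_i\in C^3(\Omega_T)$ with $\eps(v_i)\to0$ has a subsequence that converges in $L^2(0,T;L^\infty)$ to some $U\in\adm$. Along it, $\Delta(v_i)\to a+b$.
\item[(iii)] Every $U\in\adm$ is the limit in $L^2(0,T;L^\infty)$ of $\tanh$ networks $v_i$ with $\eps(v_i)\to0$.
\item[(iv)] There is $a_0>0$ such that every pair $(a,b)\in[0,a_0]^2$ corresponds to an element of $\adm$.
\end{enumerate}
\end{theorem}
Combined with Theorem \ref{thm:main}, this shows that $c(a+b)\le\|U-u\|_{L^2(\Omega_T)}\le C(a+b)$ for all $U\in\adm$. Parts (i) and (ii) are proved in this section, and parts (iii) and (iv) in section \ref{sec:5}.

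\begin{remark}
For $\kappa=0$ and $u\equiv0$, the solution with parameters $(a,0)$ is explicit. Put $\Gamma(y)=G_D(y,y)$, and let $y(t)$ be the solution of $y'=\sqrt{a\Gamma(y)}$, $y(0)=0$, that is positive for $t>0$. Then
\[
U(x,t)=\sqrt{a/\Gamma(y(t))}\;G_D(x,y(t)).
\]
This is one half of a periodic peakon--antipeakon pair emerging from a collision, and it belongs to $\adm$ if $T\le a^{-1/2}\int_0^1\Gamma^{-1/2}dy$. So, with all data equal to zero, networks with vanishing loss can converge to a peakon crossing the interval.
\end{remark}

\subsection{Lagrangian description}\label{sec:lag}
Let $U$ be locally Lipschitz and vanish at $x=0,1$. Let $X(x,t)$ be its flow, normalized to be the identity at some time. The flow is locally bi-Lipschitz. If $q,\tilde q$ are locally bounded and $q_t+(Uq)_x=\tilde q$ in distributions, a change of variables in the weak formulation shows that
\begin{equation}\label{eq:transport}
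\partial_t\big(q(X,t)X_x\big)=\tilde q(X,t)X_x\qquad\text{for a.e. }x .
\end{equation}
Suppose now that $U$ solves \eqref{eq:U}, so that $(U_x)_t+(UU_x)_x=\frac12U_x^2+F[U]$. Applying \eqref{eq:transport} with $q=1$ and $q=U_x$, we find that $\varphi=\sqrt{X_x}$ satisfies
\begin{equation}\label{eq:phi}
\varphi_t=\tfrac12U_x(X,t)\,\varphi,\qquad \varphi_{tt}=\tfrac12F[U](X,t)\,\varphi .
\end{equation}

To turn this into a closed system, for $(\psi,\psi_t)\in L^2(-1,2)^2$ we define
\begin{gather*}
y(\xi)=\int_{-1}^\xi\psi^2\,d\xi',\qquad V(\xi)=\int_{-1}^\xi2\psi\psi_t\,d\xi',\\
\Lambda(\xi)=V(\xi)^2+2\kappa V(\xi)-\int_{-1}^2G_N\big(y(\xi),y(\xi')\big)\big((V^2+2\kappa V)\psi^2+2\psi_t^2\big)(\xi')\,d\xi',
\end{gather*}
where $G_N$ is extended to $\R^2$ by its formula. The maps $(\psi,\psi_t)\mapsto y,V,\Lambda$ take values in $C([-1,2])$ and are Lipschitz on bounded sets. Hence
\begin{equation}\label{eq:ode}
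\psi_{tt}=\tfrac12\Lambda\psi
\end{equation}
is an ODE in $L^2\times L^2$. It has unique local solutions, which depend continuously on their data on compact intervals of existence.

Let $\xi:[0,1]\to[-1,2]$ be absolutely continuous with $d\xi/dx=\theta^2$, where $\theta>0$ a.e. Define $\psi(\xi(x),t)=\varphi(x,t)/\theta(x)$, and $\psi=0$ outside the range of $\xi$. Changing variables gives $y(\xi(x),t)=X(x,t)$ and
\begin{equation}\label{eq:rep}
V=U\circ y,\qquad \Lambda=F[U]\circ y,\qquad 2\psi_t=(U_x\circ y)\,\psi,\qquad U_x^2\,dx=y_\#\big(4\psi_t^2\,d\xi\big),
\end{equation}
where $y_\#$ denotes the push-forward. By \eqref{eq:phi}, $\psi$ solves \eqref{eq:ode}.

\begin{proof}[Proof of Theorem \ref{thm:limits}(i)]
We show that, for a suitable $\theta$, the function $\psi$ has the initial data
\begin{equation}\label{eq:data}
(\psi,\psi_t)\big|_{t=0}=\begin{cases}(0,\ \sqrt a/2)&\text{on }(-1,0),\\ (1,\ u_0'/2)&\text{on }(0,1),\\ (0,\ \sqrt b/2)&\text{on }(1,2).\end{cases}
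\end{equation}
All claims then follow from \eqref{eq:rep} and uniqueness for \eqref{eq:ode}.

Normalize the flow at time $T/2$. Since $F[U]$ is bounded, the linear equation in \eqref{eq:phi} shows that $\varphi$ and $\varphi_t$ have limits $\varphi_0\ge0$ and $\varphi_1$ in $L^\infty$ as $t\to0$, and that these limits do not vanish simultaneously. The map $X_0(x)=\int_0^x\varphi_0^2$ is nondecreasing and maps $[0,1]$ onto itself. Write $X_0^{-1}(0)=[0,x_0]$ and $X_0^{-1}(1)=[x_1,1]$.

The measures $U_x^2\,dx$ converge to $(X_0)_\#(4\varphi_1^2\,dx)$. By the definition of $\adm$, this limit equals $(u_0')^2dx$ on $(0,1)$. The set $\{x\in(x_0,x_1):\varphi_0=0\}$ is mapped by $X_0$ to a null set. Hence $\varphi_1=0$ a.e.\ on it, and so it is itself null. Differentiating $u_0(X_0(x))=\int_0^x2\varphi_0\varphi_1$ now gives $\varphi_1/\varphi_0=u_0'(X_0)/2$ a.e.\ on $(x_0,x_1)$. Outside this interval $\varphi_0=0$, and $\varphi_1>0$ because $\varphi>0$ for $t>0$.

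Set $a=4\int_0^{x_0}\varphi_1^2$ and $b=4\int_{x_1}^1\varphi_1^2$. Take $\theta$ equal to $2\varphi_1/\sqrt a$ on $(0,x_0)$, to $\varphi_0$ on $(x_0,x_1)$ and to $2\varphi_1/\sqrt b$ on $(x_1,1)$, omitting empty intervals, and normalize $\xi(x_0)=0$. This gives \eqref{eq:data}.
\end{proof}

\begin{remark}
If $a>0$, then \eqref{eq:ode}--\eqref{eq:data} give $y(0,t)=\frac a4t^2+O(t^4)$ as $t\to0$. The slope of $U$ is $2/t+O(t)$ to the left of this point, and it stays bounded just to the right. Thus $U$ has a corner that leaves the boundary at time zero.
\end{remark}

\subsection{Compactness}
\begin{proof}[Proof of Theorem \ref{thm:limits}(ii)]
We attach the index $i$ to the quantities associated with $v_i$, and pass to subsequences without comment. Let $J\subset(0,T)$ be a compact interval. By Lemma \ref{lem:slope}, $p_i$ is bounded on $[0,1]\times J$. Hence $\ell_i$, $\partial_x\ell_i$, $f_i$ and $k_i$ tend to zero in $L^2(J;L^\infty)$. By \eqref{eq:w} and \eqref{eq:p2}, the time derivatives of $w_i$ and $F[w_i]$ are bounded in $L^2(J;L^\infty)$. Their space derivatives are bounded.

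It follows that $w_i\to U$ and $F[w_i]\to\bar F$ locally uniformly on $[0,1]\times(0,T)$. By \eqref{eq:w}, $U$ is locally Lipschitz. Since $\|v_i\|_\infty\le C+C\zeta_i+g$ by \eqref{eq:ZY}, estimate \eqref{eq:hardy} shows that $v_i\to U$ in $L^2(0,T;L^\infty)$. Locally in the weak-$*$ sense,
\[
p_i\rightharpoonup\bar p=U_x,\qquad p_i^2\rightharpoonup\bar p^2+\omega^2,\qquad\text{with }\omega\ge0 .
\]

We claim that $\omega=0$. Passing to the limit in \eqref{eq:p}, written in divergence form, and in \eqref{eq:p2} gives
\[
\bar p_t+(U\bar p)_x=\tfrac12(\bar p^2+\omega^2)+\bar F,\qquad (\bar p^2+\omega^2)_t+\big(U(\bar p^2+\omega^2)\big)_x=2\bar p\bar F .
\]
By \eqref{eq:transport}, along almost every trajectory of $U$,
\[
\bar p'=\tfrac12(\omega^2-\bar p^2)+\bar F,\qquad (\bar p^2+\omega^2)'=2\bar p\bar F-\bar p(\bar p^2+\omega^2).
\]
Therefore $(\omega^2)'=-2\bar p\,\omega^2$. So $\omega(X,t)X_x$ is independent of $t$, and $\int_0^1\omega\,dx$ is constant in time.

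On the other hand, the weak limit of $(\partial_xe_i)^2$ is $(U_x-u_x)^2+\omega^2$. Letting $i\to\infty$ in \eqref{eq:HB}, \eqref{eq:alpha} and \eqref{eq:int}, we obtain
\begin{equation}\label{eq:limint}
\int_0^1(U_x^2+\omega^2)\,dx\le C,\qquad \int_{Ct}^{1-Ct}\big((U_x-u_x)^2+\omega^2\big)dx\le Ct,
\end{equation}
the first for a.e.\ $t$ and the second for a.e.\ small $t$. The Cauchy--Schwarz inequality, applied separately on $[Ct,1-Ct]$ and on its complement, gives $\int_0^1\omega\,dx\le C\sqrt t$. Letting $t\to0$ proves the claim.

Thus $p_i\to U_x$ strongly in $L^2([0,1]\times J)$, and we can pass to the limit in \eqref{eq:w}. By lower semicontinuity, the bounds on $U_x$ in \eqref{eq:limint} extend from almost every to every $t$ in the same ranges. Hence $U\in\adm$.

Finally, $\en_i(t)\to\|U(t)\|_{H^1}^2$ for a.e.\ $t$. By \eqref{eq:HB}, this limit is independent of $t$ and equals $\lim\en_i(T/2)$. Letting $t\to0$ and using (i), we see that it is $\en_0+a+b$.
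\end{proof}

\section{Construction of the spurious PINNs}\label{sec:5}
\subsection{Injecting energy through the boundary}\label{sec:inj}
We construct smooth solutions of $\res[v]=0$ with slightly wrong initial and boundary data. They depend on parameters $a,b\ge0$, a large $M$, and $\delta>0$ with $M^2\delta\le1$. We write $\tau=1/M$. In this section, constants may also depend on an upper bound for $a$ and $b$.

Fix $\chi\in C^\infty(\R)$, positive on $(0,1)$ and zero elsewhere, with $\int\chi(s)(1+s/2)^{-2}ds=1$. Put
\[
g_0(t)=\frac aM\chi(Mt),\qquad g_1(t)=-\frac bM\chi(Mt),\qquad I_j=\{t:g_j(t)\ne0\}.
\]
Choose $n_j\in C_c^\infty(I_j)$, extended by zero, with $|n_j|\le C$ and $\|n_j-(\kappa-h_j)\|_{L^2(I_j)}\le\delta$. Choose $\eta\in C_c^\infty(\delta,2\delta)$, nonnegative with integral one. Choose $\nu\in C_c^\infty(2\delta,1-2\delta)$ with $\|\nu-(u_0-u_0''+\kappa)\|_{L^1}\le C\delta$. We solve
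\begin{equation}\label{eq:n}
\begin{gathered}
n_t+vn_x+2v_xn=0,\qquad v=\ell+G_D(n-\kappa),\\
n(x,0)=\nu(x)+M\eta(x)-M\eta(1-x),\qquad n(j,t)=n_j(t).
\end{gathered}
\end{equation}
Since $n=v-v_{xx}+\kappa$, the first equation says that $\res[v]=0$.

Problem \eqref{eq:n} has a smooth local solution, which persists as long as $v_x$ is bounded. We recall the argument; compare \cite{Per}. Given a continuous $\tilde n$, let $v=\ell+G_D(\tilde n-\kappa)$. The trajectories issued from the supports of the boundary data enter transversally. No interior trajectory reaches the ends, because $g_0\ge0\ge g_1$. Define $n$ to be its datum times $\exp(-2\int v_x\,dt)$ along the trajectories issued from the supports of the data, and zero elsewhere. Then $n$ is $C^1$, with norm controlled by $\sup|\tilde n|$. The transport equation for the difference of two such functions gives
\[
\|n-n'\|_\infty(t)\le C'\int_0^t\|\tilde n-\tilde n'\|_\infty\,ds
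\]
on bounded sets. So Picard iteration converges, and it can be continued while $n$ is bounded, which is the case while $v_x$ is bounded. If $n\in C^m$, then $v,v_x,v_{xx}\in C^m$ and the formula gives $n\in C^{m+1}$. Hence the solution is smooth.

Let $\vartheta(x)=\int_x^1\eta$. The formula for $G_D$ gives
\begin{equation}\label{eq:init}
v_x(x,0)=u_0'(x)+M\big(\vartheta(x)+\vartheta(1-x)\big)+O(M\delta),\qquad \eps_{tb}\le CM\sqrt\delta .
\end{equation}
In this section, $\alpha(t)$ and $\beta(t)$ denote the trajectories of $v$ that start at $2\delta$ and $1-2\delta$.

\begin{lemma}\label{lem:push}
For large $M$, the solution exists on $[0,\tau]$ and satisfies $-C\le p\le M+C$ and $\en\le C$ there. At time $\tau$,
\begin{gather*}
\alpha+(1-\beta)=O(\tau),\qquad p=u_0'+O(\tau)\quad\text{on }[\alpha,\beta],\\
\int_0^\alpha p^2\,dx=a+O(\tau+M^2\delta),\qquad \int_\beta^1p^2\,dx=b+O(\tau+M^2\delta).
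\end{gather*}
For $t\ge\tau$, the energy is constant and
\begin{equation}\label{eq:Hpush}
\en(t)=\en_0+(a+b)\big(1+O(\tau)\big)+O(M\sqrt\delta).
\end{equation}
\end{lemma}
\begin{proof}
We have $r=0$ and $g\le C/M$. As long as $t\le\tau$ and $S\le2M$, estimate \eqref{eq:H} gives $|\en'|\le CM$, and so $\en\le C$. Then $F[w]$ and $k$ are bounded, and \eqref{eq:p} reads
\begin{equation}\label{eq:ric}
p_t+vp_x=-\tfrac12p^2+O(1).
\end{equation}
At the ends, $p_x=\kappa-n_j$ is bounded. With $A,N$ as in Lemma \ref{lem:slope}, we obtain $A'\le C$ and $N'\le N^2/2+C$. By \eqref{eq:init}, $A(0)\le M+C$ and $N(0)\le C$. Thus $-C\le p\le M+C$. For large $M$ this improves the assumption $S\le2M$, so these bounds hold on all of $[0,\tau]$.

The claims on $\alpha$, $\beta$ and on $p$ in $[\alpha,\beta]$ follow from $|v|\le C$, \eqref{eq:init} and \eqref{eq:ric}.

The function $\sigma=p(j,\cdot)$ satisfies $\sigma'=-\sigma^2/2+O(1)$ and $\sigma(0)=M+O(1)$. For $\bar\sigma=M/(1+Mt/2)$ we have $(\sigma-\bar\sigma)'=-\frac12(\sigma+\bar\sigma)(\sigma-\bar\sigma)+O(1)$, with $\sigma+\bar\sigma\ge0$. Hence $\sigma=\bar\sigma+O(1)$. By the normalization of $\chi$,
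\[
\int_0^\tau g_0\,p(0,t)^2dt=a\big(1+O(\tau)\big),\qquad -\int_0^\tau g_1\,p(1,t)^2dt=b\big(1+O(\tau)\big).
\]
By \eqref{eq:p2}, $\frac d{dt}\int_0^\alpha p^2dx=g_0\,p(0,t)^2+O(1)$, and this integral is initially $O(M^2\delta)$. The right end is treated in the same way. Finally, \eqref{eq:Hpush} follows from \eqref{eq:H}, because $\int g\,dt\le C(a+b)\tau^2$.
\end{proof}

\subsection{Continuation and convergence}
\begin{proposition}\label{prop:conv}
Let $U\in\adm$ have parameters $(a,b)$ and let $T'<T$, or else let $U=u$ and $T'=T$. Suppose that $(a_i,b_i)\to(a,b)$, $M_i\to\infty$ and $M_i^2\delta_i\to0$. Then, for large $i$, the corresponding solutions $v_i$ of \eqref{eq:n} exist on $[0,T']$, and $v_i\to U$ in $L^2(0,T';L^\infty)$.
\end{proposition}
\begin{proof}
In this proof, constants may depend on $U$ and $T'$. We drop the index $i$ where convenient.

\emph{Step 1: the data at time $\tau$.} For $t\ge\tau$, $v=w$ solves \eqref{eq:U}. We represent $v(\cdot,\tau+t)$ as in section \ref{sec:lag}, with the flow normalized at time $\tau$. At that time put
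\[
\bar a=\int_0^\alpha(1+p^2)\,dx,\qquad \bar b=\int_\beta^1(1+p^2)\,dx .
\]
Take $\theta^2$ equal to $(1+p^2)/\bar a$ on $(0,\alpha)$, to $1/(\beta-\alpha)$ on $(\alpha,\beta)$ and to $(1+p^2)/\bar b$ on $(\beta,1)$. These intervals are mapped to $(-1,0)$, $(0,1)$ and $(1,2)$, and the initial data are $\psi_i=1/\theta$, $\partial_t\psi_i=p/(2\theta)$.

By Lemma \ref{lem:push}, the data converge uniformly on $(0,1)$ to $(1,u_0'/2)$. On $(-1,0)$ they satisfy
\[
\int_{-1}^0\psi_i^2\,d\xi=\alpha\to0,\qquad \psi_i^2+4(\partial_t\psi_i)^2=\bar a\to a,\qquad \partial_t\psi_i\ge-C\psi_i .
\]
The last two relations imply $|2\partial_t\psi_i-\sqrt{\bar a}|\le C\psi_i$. The interval $(1,2)$ is analogous. Hence the data converge in $L^2\times L^2$ to \eqref{eq:data}.

\emph{Step 2: the slope stays bounded.} Let $\psi$ be the solution of \eqref{eq:ode} that represents $U$. By continuous dependence, $\psi_i$ exists on $[0,T']$ for large $i$, and $(y_i,V_i,\Lambda_i)\to(y,V,\Lambda)$ uniformly. For each $\xi$, \eqref{eq:ode} is a linear equation with coefficient $\Lambda_i/2$. So $(\psi_i,\partial_t\psi_i)\to(\psi,\psi_t)$ uniformly on $(0,1)\times[0,T']$.

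On this set $\psi\ge c>0$. For small $t$ this follows from \eqref{eq:data}, and afterwards from the boundedness of $2\psi_t/\psi=U_x\circ y$. Therefore $|p|\le C$ on $[\alpha(t),\beta(t)]$, as long as $v$ exists and $\tau\le t\le T'+\tau$.

It remains to treat the two layers. On $[0,\alpha]$ the initial momentum is nonnegative, so the negative part $n_-$ comes only from the inflow, whose total mass is at most $C\int g\,dt\le C\tau^2$. Since $(n_-)_t+(vn_-)_x=-v_xn_-$ and $v_x\ge-C$ on $[0,\tau]$, we have
\[
\int_0^{\alpha(t)}n_-\,dx\le C\tau^2\exp\int_\tau^tN\,ds .
\]
The same bound holds for $\int_\beta^1n_+\,dx$. As $p_x=v+\kappa-n$ and $|v|\le C$,
\[
p(x)\ge p(\alpha)-C-\int_0^\alpha n_-\quad(x\le\alpha),\qquad p(x)\ge p(\beta)-C-\int_\beta^1n_+\quad(x\ge\beta).
\]
Thus $N(t)\le C+C\tau^2\exp\int_\tau^tN\,ds$. For small $\tau$, a continuity argument gives $N\le C+1$. Also $A'\le C$ by \eqref{eq:F} and \eqref{eq:p}. So $v_x$ is bounded, and $v$ exists up to time $T'+\tau$.

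\emph{Step 3: convergence.} We have $v_i(y_i,t+\tau_i)=V_i$ and $U(y,t)=V$, and $v_i$ is bounded in $H^1$. Hence $\sup_{t\le T'}\|v_i(t+\tau_i)-U(t)\|_\infty\to0$. Since $U$ extends continuously to $t=0$ and $v_i$ is bounded on $[0,\tau_i]$, the claim follows.
\end{proof}

Taking $U=u$ and arguing by contradiction, we obtain $a_0\in(0,1]$ and $M_0$ such that
\begin{equation}\label{eq:small}
\text{the solution of \eqref{eq:n} exists on $[0,T]$ whenever}\quad a,b\le a_0,\quad M\ge M_0,\quad M^2\delta\le a_0 .
\end{equation}

\subsection{From smooth functions to networks}
The functions just constructed need not satisfy the condition on $v_{xx}$ for $t>\tau$. The loss allows us to correct this at no cost.

\begin{lemma}\label{lem:net}
Let $v\in C^3(\Omega_T)$, and let $O_j\subset(0,T)$ be open sets on which $v(j,\cdot)=0$. Then there are $\tanh$ networks that converge to $v$ in $C^1(\Omega_T)$, whose residuals $\eps_{int}$ and $\eps_{tb}$ converge to those of $v$, and for which $\eps_{sb}^2$ converges to
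\[
\sum_{j=0,1}\Big(\int_0^Tv(j,t)^2dt+\int_{(0,T)\setminus O_j}\big(v_{xx}(j,t)-h_j(t)\big)^2dt\Big).
\]
\end{lemma}
\begin{proof}
Take $c_j\in C_c^\infty(O_j)$ close to $h_j-v_{xx}(j,\cdot)$ in $L^2(O_j)$. Take $\phi\in C_c^\infty(\R)$ with $\phi(s)=s^2/2$ near $0$, and put
\[
z=\sigma^2c_0(t)\,\phi(x/\sigma)+\sigma^2c_1(t)\,\phi\big((1-x)/\sigma\big).
\]
For small $\sigma$, $z(j,t)=0$ and $z_{xx}(j,t)=c_j(t)$. As $\sigma\to0$, $z\to0$ in $C^1$, while $z_{xx}$ and $z_{txx}$ stay bounded and $z_{xxx}=O(1/\sigma)$. On the support of $z$ we have $v+z=O(\sigma)$. Hence $\res[v+z]-\res[v]$ is bounded and supported on a set of measure $O(\sigma)$, so it tends to zero in $L^2$.

Finally, $\tanh$ networks with one hidden layer are dense in $C^3(\Omega_T)$ \cite[Theorem 4.1]{Pin}, and the residuals are continuous in this norm. A diagonal argument concludes the proof.
\end{proof}

For a solution of \eqref{eq:n} on $[0,T]$, we take $O_j=(0,T)\setminus\overline{I_j}$. On $I_j$ we have $v_{xx}(j,\cdot)=g_j+\kappa-n_j$. Therefore the networks of Lemma \ref{lem:net} satisfy
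\begin{equation}\label{eq:cost}
\limsup\eps\le C(a+b)M^{-3/2}+CM\sqrt\delta .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:limits}(iii)]
Let $0<\lambda<1$, and apply Proposition \ref{prop:conv} with $T'=\lambda T$ and $(a_i,b_i)=(a,b)$. The function $v_i^\lambda(x,t)=\lambda v_i(x,\lambda t)$ is defined on $\Omega_T$, and
\[
\res[v_i^\lambda](x,t)=2\kappa\lambda(1-\lambda)\,\partial_xv_i(x,\lambda t).
\]
By Lemma \ref{lem:push} and \eqref{eq:init}, its residuals $\eps_{int}$ and $\eps_{tb}$ are at most $C(1-\lambda)+o(1)$ as $i\to\infty$, with $C$ independent of $\lambda$. Its boundary values vanish for $t>\tau_i/\lambda$. For $t\le\tau_i/\lambda$, both boundary residuals are bounded uniformly in $i$.

Lemma \ref{lem:net} thus yields networks with $\limsup\eps\le C(1-\lambda)$ that converge to $\lambda U(x,\lambda t)$. This function tends to $U$ in $L^2(0,T;L^\infty)$ as $\lambda\to1$, because $U$ is bounded and continuous. We conclude by a diagonal argument.
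\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limits}(iv)]
Fix $a,b\le a_0$, and let $M_i\to\infty$ and $M_i^2\delta_i\to0$. By \eqref{eq:small} and \eqref{eq:cost}, there are networks with vanishing loss whose $C^1$ distance to $v_i$ tends to zero. By part (ii) and its proof, a subsequence converges to some $U\in\adm$, and $\partial_xv_i\to U_x$ strongly in $L^2$, locally in time.

Step 1 in the proof of Proposition \ref{prop:conv} does not use the existence of a limit. It shows that $\psi_i$ converges, for a short time, to the solution $\psi$ of \eqref{eq:ode} with data \eqref{eq:data}. By \eqref{eq:rep}, $U_x^2\,dx=y_\#(4\psi_t^2d\xi)$ for a.e.\ small $t$. Letting $t\to0$, we see that $U$ has the parameters $(a,b)$.
\end{proof}

\subsection{Sharpness of the error estimate}
\begin{theorem}\label{thm:sharp}
For $0<\eps\le1$ and $M\ge1$, let $W(\eps,M)$ be the supremum of $\EG(v)$ over all $\tanh$ networks with $\eps(v)\le\eps$ and $M(v)\le M$. Then
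\[
c\min\{1,\eps M^{3/2}\}\le W(\eps,M)\le C\min\{1,\eps M^{3/2}\}.
\]
\end{theorem}
\begin{proof}
The upper bound follows from Theorem \ref{thm:main}. For the lower bound, we may enlarge $M_0$ in \eqref{eq:small}.

Suppose first that $M\le2M_0$. Fix a nonzero $\phi\in C_c^\infty(0,1)$, and approximate $u+c_1\eps\,t\,\phi(x)$ in $C^3$ by networks. For a small constant $c_1$ these networks are admissible, and their error is at least $c\eps$.

If $M>2M_0$, use the construction of section \ref{sec:inj} with $M/2$ in place of $M$, with $b=0$ and $a=\min\{a_0,c_1\eps M^{3/2}\}$. Take $\delta$ very small and apply Lemma \ref{lem:net}. By \eqref{eq:init}, \eqref{eq:Hpush} and \eqref{eq:cost}, we obtain a network with
\[
M(v)\le M,\qquad \Delta(v)\ge a/2,\qquad \eps(v)\le CaM^{-3/2}\le\eps,
\]
provided that $M_0$ is large and $c_1$ is small. The lower bound in \eqref{eq:two} gives $\EG(v)\ge(c-CM^{-3/2})\,a$. This proves the claim for large $M_0$.
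\end{proof}

\begin{remark}
Since $\delta$ can be chosen after $M$, \eqref{eq:init} shows that Theorem \ref{thm:limits}(iii) remains true if the initial mismatch is penalized in $W^{1,q}$ for any $q<\infty$. For $q=\infty$ we have $M(v)\le C$, and Theorem \ref{thm:main} gives a linear error bound. The same bound holds if the condition $v(j,t)=0$ is imposed exactly, because $M^{3/2}$ multiplies only $\|g\|_{L^2}$ in Step 1 of its proof.
\end{remark}

\begin{remark}\label{rem:quad}
In practice, the integrals in \eqref{eq:loss} are replaced by quadrature. For a fixed network and a convergent rule, the training error tends to $\eps(v)$ as the training set is refined. So the networks constructed above have small training error on all sufficiently fine training sets, and their failure is not caused by overfitting. Conversely, stating Theorem \ref{thm:main} in terms of the training error requires the usual quadrature terms \cite{BKMM,MM}. These still depend on the network.
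\end{remark}

\section{Discussion}
The Camassa--Holm loss of \cite{BKMM} does not by itself certify convergence, even for the zero solution. This does not contradict the estimate proved there, whose constants diverge along our sequences. It shows that some dependence on the network is unavoidable, and Theorem \ref{thm:sharp} identifies it. A single one-sided derivative at the initial time suffices, and convergence is guaranteed when $M(v)=o(\eps(v)^{-2/3})$, but under no weaker growth condition on $M(v)$.

The defect of the loss is small in a precise sense. Only two numbers escape it, namely the energies injected at the two ends at time zero. Both are nonnegative, so one scalar detects them. Penalizing the excess energy, imposing the Dirichlet condition exactly, or measuring the initial slope in the maximum norm each gives a linear bound with constants independent of the network.

Our results concern the loss, and we make no claim about which of its near-minimizers a particular optimizer finds. We used the length of the interval in \eqref{eq:F}, and we assumed that the Dirichlet data vanish. The corresponding classification on long intervals, or with prescribed inflow, remains open.

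\end{document}
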